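# A Short Proof of the Cumulative-Loss Generalization Bounds for Deep Networks Trained by SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Ma bounded the generalization error of deep ReLU networks by a functional of the training loss, called the cumulative loss. We give a short proof of their bounds for gradient flow, gradient descent and stochastic gradient descent (SGD). The main step is a deterministic estimate of the layer norms, valid for every sequence of mini-batches. One induction covers both discrete algorithms and all admissible learning rates, and the randomness of SGD enters only through Markov's inequality. The proof applies to fully-connected networks and to convolutional networks with average or max pooling. Its only imported result is the textbook Rademacher bound.

## 1 Introduction

Norm-based generalization bounds do not depend on the width of a network, but they do not say how large the norms become during training. Wang and Ma [1] addressed this question for the quadratic loss. By homogeneity, the growth of each squared layer norm is controlled to first order by the current training loss. The difficulty is the second-order term of a discrete step. It involves the $2L$-th power of the norms being estimated, so for SGD the recursion for the expected squared norm does not close.

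We avoid that recursion. The inequality $f(y-f)\le y^2/4$ holds for each sample separately, so the second-order term can be controlled before any expectation is taken. What remains is linear in the mini-batch and is the same for all layers.

### 1.1 Main Results

**Main Generalization Result (Informal).** *For a bounded ReLU network with $L+1$ layers and initialization scale $\kappa$, trained on $n$ samples by gradient flow (GF), gradient descent (GD) or SGD,*

$$\text{generalization error}\ \lesssim\ \frac{\big(\mathcal O(\kappa^2)+\text{cumulative loss}\big)^{(L+1)/2}}{\sqrt n}+\sqrt{\frac{\log(1/\delta)}{n}}.$$

**Range of applicability.** We prove all three theorems of [1], with explicit constants. We keep the whole range of learning-rate exponents, the coefficient of the cumulative loss and the success probabilities. Section 6 recovers the original $\mathcal O$-statements and specifies what their constants depend on.

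**Comparison with the original proof.** The plan of combining homogeneity with a norm-based complexity bound is that of [1]. The table shows what changes.

| Step | Proof in [1] | This paper |
|---|---|---|
| Gradient bound | Entrywise chain rule in four cases | One multilinear form |
| GD | Two inductions, each with a telescoping correction | One induction, no correction |
| SGD | Two further inductions, on moments | Markov's inequality |
| Complexity | Two imported peeling lemmas; average pooling | One peeling lemma, proved here; both poolings |

## 2 Related Work

**Norm-based complexity.** Layer-by-layer peeling appears in Neyshabur, Tomioka and Srebro [2]. Peeling inside an exponential is due to Golowich, Rakhlin and Shamir [3], and our treatment of fully-connected layers is theirs. Galanti et al. [4] adapted the method to convolutional networks. Gonon et al. [5] handled max pooling by vector contraction in their path-norm bounds. Our contraction argument is that of Maurer [6], which extends Meir and Zhang [7]. Versions with an outer convex function appear in [5, 8]. The use of $\cosh$ for sums of vectors comes from Pinelis [9].

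**Dynamics of homogeneous networks.** Du, Hu and Lee [10] showed that all squared layer norms change at the same rate under GF. They also controlled GD with decaying steps for matrix factorization. More recent bounds use a trajectory-dependent kernel for GF [11], or stability under approximate smoothness for SGD [12]. These bounds are not expressed through the cumulative loss.

The closest work is [1] itself, which contains the only earlier argument for these theorems that we know. Its GD induction already uses a full-batch form of $f(y-f)\le y^2/4$. We apply the inequality to arbitrary batches and to all layers at once.

## 3 Preliminaries

### 3.1 Notations

The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices, and $[n]=\{1,\dots,n\}$. The symbols $\xi,\xi_i,\xi_{ij},\dots$ denote independent uniform signs. For a function class $\mathcal F$,

$$\mathrm{Rad}_n(\mathcal F)=\frac1n\,\mathbb E_\xi\sup_{f\in\mathcal F}\sum_{i=1}^n\xi_if(x_i).$$

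### 3.2 Problem Setup

The samples $(x_i,y_i)_{i\in[n]}$ are i.i.d. from a distribution $\mu$ on $\mathbb R^d\times\mathbb R$ with $\|x\|\le1$ and $|y|\le C_y$. The loss is $\frac12(f(x;\Theta)-y)^2$. Its population and sample means are $\mathcal L_\mu$ and $\mathcal L_n$, and $\mathcal E_{\rm gen}=\mathcal L_\mu-\mathcal L_n$.

### 3.3 Models

Let $\sigma$ be the ReLU, let $z^{(0)}=x$, and let $m_l$ be the dimension of $z^{(l)}$. With $m=m_L$ and $p\ge0$, the output is

$$f(x;\Theta)=m^{-p}\langle\Theta^{(L+1)},z^{(L)}\rangle .$$

The layers $L_C<l\le L$ are fully connected: $z^{(l)}=\sigma(\Theta^{(l)}z^{(l-1)})$. The layers $l\le L_C$ are convolutional:

$$z^{(l)}_k=\operatorname*{pool}_{j\in I_l}\ \sigma\Big(\sum_{h\in I_l}\Theta^{(l)}_h\,z^{(l-1)}_{b_lk+j+h}\Big).\tag{1}$$

Here pool is the average or the maximum. The index set $I_l$ is $\{0,\dots,b_l-1\}$ for vector inputs and $\{0,\dots,b_l-1\}^2$ for images. The position $k$ ranges over those values for which all entries in (1) exist.

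Put $s_l=|I_l|$. The map $(k,j)\mapsto b_lk+j$ is injective, so $m_ls_l\le m_{l-1}$ and

$$m_{L_C}\,s_1\cdots s_{L_C}\le d.\tag{2}$$

We call the network an FNN if $L_C=0$, and a CNN otherwise.

### 3.4 Optimization Algorithms

**Random initialization.** Layer $l$ has $q(l)$ parameters and starts from $\Theta^{(l)}(0)\sim\mathcal N\big(0,\frac{\kappa^2}{q(l)}I\big)$.

**Update rules.** Gradients are computed by backpropagation, with any $\sigma'(0)\in[0,1]$ and any rule for ties in max pooling. Write $f_i=f(x_i;\Theta)$. For a batch $\gamma$, that is, a nonempty tuple of indices, let

$$g_\gamma(\Theta)=\frac1{|\gamma|}\sum_{i\in\gamma}(f_i-y_i)\nabla f_i .$$

GF is an absolutely continuous curve with $\dot\Theta=-g_{[n]}(\Theta)$ almost everywhere. The discrete algorithms are

$$\Theta(t+1)=\Theta(t)-\eta_t\,g_{\gamma^t}(\Theta(t)).\tag{3}$$

For GD, $\gamma^t=[n]$. For SGD, $\gamma^t$ is uniform on $[n]^B$ and independent of the past.

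## 4 Generalization Bounds

We use the boundedness assumption of [1].

**Assumption 4.1.** Every network that the algorithm can produce satisfies $|f|\le C_f$ on the support of the inputs.

With Gaussian initialization, it is more realistic to assume this only on an event determined by the sample and $\Theta(0)$. The proofs then apply unchanged, and the probability of the complement is added to the failure probability.

Fix $\delta\in(0,1)$. Let $D=1$ for FNNs and $D=d$ for CNNs, and define

$$M=C_f+C_y,\qquad C=\sqrt{2D\log(2^{L+1}D)},\qquad K=\kappa^2\Big(2+\frac{4}{\min_lq(l)}\log\frac{2(L+1)}\delta\Big),$$

$$\Phi(R)=\frac{3MC}{m^p\sqrt n}\,R^{\frac{L+1}2}+M^2\,\frac{3+\sqrt{\log(2/\delta)}}{\sqrt n}.$$

Write $r(t)=\sqrt{2\mathcal L_n(\Theta(t))}$.

**Theorem 4.2 (GF).** *Let $\mathsf{CL}(T)=\int_0^T2r(t)(C_y-r(t))\,dt$. With probability at least $1-\delta$, for all $T$,*

$$\mathcal E_{\rm gen}(\Theta(T))\le\Phi\big(K+\mathsf{CL}(T)\big).$$

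**Theorem 4.3 (GD).** *Let $\eta_t=\eta/\lceil\frac{t+1}{T_0}\rceil^\alpha$, where $T_0$ is a positive integer and $\alpha\in(\frac{L+1}{L+2},1]$. Suppose that, for some $\epsilon\in(0,1)$ with $\epsilon\le(L+2)\alpha-(L+1)$,*

$$0<\eta\le\min\Big\{\frac{m^p\sqrt\epsilon}{2^{L_C}M\sqrt{6T_0}\,(3K)^{\frac{L-1}2}},\ \frac{2(1-\epsilon)K}{(L+2)C_y^2T_0}\Big\}.\tag{4}$$

*Let $\mathsf{CL}(T)=\sum_{t<T}2\eta_tr(t)(C_y-r(t))$. With probability at least $1-\delta$, for all $T$,*

$$\mathcal E_{\rm gen}(\Theta(T))\le\Phi\big(2K+\mathsf{CL}(T)\big).$$

**Theorem 4.4 (SGD).** *Take $\eta_t$ and $\mathsf{CL}$ as in Theorem 4.3, and let $\mathbb E_\gamma$ denote expectation over the batches. For each $T$ and $\rho>0$, with probability at least $\frac\rho{1+\rho}-\delta$,*

$$\mathcal E_{\rm gen}(\Theta(T))\le\Phi\Big((1+\rho)\big(2K+\mathbb E_\gamma\mathsf{CL}(T)\big)\Big).$$

## 5 Proofs

### 5.1 Outline

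Section 5.2 records two properties of the gradient. Section 5.3 reduces the theorems to a bound on the layer norms. Sections 5.4 and 5.5 establish that bound. The statements that do not involve training are proved in Appendices A and B.

### 5.2 Two Properties of Deep Networks

Let $\nabla_l$ denote the gradient with respect to $\Theta^{(l)}$.

**Proposition 5.1 (Homogeneity and gradient bound).** *For $\|x\|\le1$ and $l\in[L+1]$,*

$$\langle\Theta^{(l)},\nabla_lf\rangle=f,\qquad\|\nabla_lf\|\le2^{L_C}m^{-p}\prod_{j\ne l}\|\Theta^{(j)}\|.$$

By the first identity, the quantity

$$\psi_\gamma(\Theta):=\frac2{|\gamma|}\sum_{i\in\gamma}f_i(y_i-f_i)=-2\langle\Theta^{(l)},g^{(l)}_\gamma(\Theta)\rangle\tag{5}$$

does not depend on $l$. With $r=\sqrt{2\mathcal L_n(\Theta)}$, it satisfies

$$\psi_\gamma\le C_y^2/2\quad\text{for every batch }\gamma,\qquad\qquad\psi_{[n]}\le2r(C_y-r).\tag{6}$$

The first bound follows from $f(y-f)\le y^2/4$. The second follows from $f(y-f)=y(y-f)-(y-f)^2$ and Cauchy–Schwarz.

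### 5.3 Norm-based Rademacher Complexity Estimate

Put $P(\Theta)=m^{-p}\prod_{l=1}^{L+1}\|\Theta^{(l)}\|$.

**Lemma 5.2 (Complexity).** *For every sample, the networks with $P(\Theta)\le Q$ have $\mathrm{Rad}_n\le CQ/\sqrt n$.*

**Lemma 5.3 (Good event).** *With probability at least $1-\delta$ over the sample and the initialization, both of the following hold.*

1. *$\|\Theta^{(l)}(0)\|^2\le K$ for all $l$.*
2. *For all $R$ and all $\Theta$ with $|f(\cdot;\Theta)|\le C_f$ and $\max_l\|\Theta^{(l)}\|^2\le R$, we have $\mathcal E_{\rm gen}(\Theta)\le\Phi(R)$.*

For the rest of Section 5, fix a sample and an initialization in this event. It remains to bound $\max_l\|\Theta^{(l)}(T)\|^2$.

### 5.4 Continuous Time Analysis

*Proof of Theorem 4.2.* This computation is the one in [1]. By (5) and (6), for almost every $t$,

$$\frac d{dt}\|\Theta^{(l)}(t)\|^2=\psi_{[n]}(\Theta(t))\le2r(t)(C_y-r(t)).$$

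Integrating gives $\|\Theta^{(l)}(T)\|^2\le K+\mathsf{CL}(T)$. ∎

### 5.5 Discrete Time Analysis

**Lemma 5.4 (Pathwise norm bound).** *Run (3) with the learning rates of Theorem 4.3 and an arbitrary sequence of batches along which $|f|\le C_f$. Then, for all $l$ and $T$,*

$$\|\Theta^{(l)}(T)\|^2\le R_T:=2K+\sum_{t<T}\eta_t\,\psi_{\gamma^t}(\Theta(t)).$$

*Proof.* Put $N_t=\lceil\frac{t+1}{T_0}\rceil$ and $\beta=\frac{1-\epsilon}{L+2}$. The condition on $\epsilon$ says that $\alpha\ge1-\beta$, so $\eta_t\le\eta N_t^{\beta-1}$. Each value of $N_t$ occurs $T_0$ times, and $\sum_{j\le N}j^{\beta-1}\le N^\beta/\beta$. The first bound in (6) and the second bound in (4) therefore give

$$R_t\le2K+\frac{C_y^2\,\eta T_0}{2\beta}N_t^\beta\le3KN_t^\beta.\tag{7}$$

Squaring (3), applying (5) and summing over $t<T$, we get

$$\|\Theta^{(l)}(T)\|^2=\|\Theta^{(l)}(0)\|^2+(R_T-2K)+\sum_{t<T}\eta_t^2\big\|g^{(l)}_{\gamma^t}(\Theta(t))\big\|^2 .$$

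The first term is at most $K$, so it suffices to bound the last sum by $K$. By induction, assume that the lemma holds for all layers at all times $t<T$. Proposition 5.1, the bound $|f_i-y_i|\le M$ and (7) show that the last sum is at most

$$\frac{4^{L_C}M^2}{m^{2p}}\sum_{t<T}\eta_t^2\,(3KN_t^\beta)^L\ \le\ \frac{4^{L_C}M^2(3K)^L\eta^2T_0}{m^{2p}}\sum_{N\ge1}N^{-1-\epsilon}\ \le\ K.$$

Here we used $(L+2)\beta-2=-1-\epsilon$, then $\sum_NN^{-1-\epsilon}\le2/\epsilon$ and the first bound in (4). ∎

**GD.** *Proof of Theorem 4.3.* With full batches, (6) gives $R_T\le2K+\mathsf{CL}(T)$. ∎

**SGD.** *Proof of Theorem 4.4.* Given the past, $\psi_{\gamma^t}(\Theta(t))$ has mean $\psi_{[n]}(\Theta(t))$. Thus (6) gives $\mathbb E_\gamma R_T\le2K+\mathbb E_\gamma\mathsf{CL}(T)$. By Lemma 5.4, the single variable $R_T$ dominates every squared layer norm, and in particular it is nonnegative. Markov's inequality gives $R_T\le(1+\rho)\mathbb E_\gamma R_T$ outside an event of probability at most $\frac1{1+\rho}$. Adding the failure probability $\delta$ of Lemma 5.3 completes the proof. ∎

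## 6 Comparison with the Original Statements

**The bounds.** The constant $C_{L,d}$ of [1] is $\sqrt{2(L+1)\log2}+1$ for FNNs and $2\sqrt{(L+2+\log d)d}$ for CNNs. In both cases $C\le C_{L,d}$. Up to an absolute factor, $K$ is the quantity abbreviated as $\mathcal O(\kappa^2)$ in [1, Appendix C]. As in [1], suppress the Lipschitz constant and the range of the loss, and take $\delta$ bounded away from $1$. Then

$$\Phi(R)\lesssim\frac{C_{L,d}}{m^p\sqrt n}R^{\frac{L+1}2}+\sqrt{\frac{\log(1/\delta)}n},$$

and our three conclusions become those of [1].

**The learning rate.** The hypothesis of [1] is that, for some $\epsilon'\in(0,1)$,

$$\eta\le c\,\min\Big\{\frac{m^pL^{\frac{L-1}2}\sqrt{\epsilon'}}{M\,T_0^{\frac{1+\epsilon'}2}\kappa^{L-1}},\ \frac{\kappa^2(1-\epsilon')}{C_y^2T_0}\Big\},\tag{8}$$

where $c$ is hidden in $\mathcal O$-notation. The explicit conditions in [1, Appendix D] show what $c$ absorbs: a factor exponential in $L$, a factor depending on $\alpha$, and the high-probability bounds on the initial norms. We likewise allow $c=c(L,\alpha,\delta)$.

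Put $\epsilon_0=(L+2)\alpha-(L+1)$ and $\epsilon=\epsilon_0\epsilon'$. Then $\epsilon\le\epsilon_0$, $1-\epsilon\ge1-\epsilon'$ and $T_0^{1/2}\le T_0^{(1+\epsilon')/2}$. Also $2\le K/\kappa^2\le2+4\log\frac{2(L+1)}\delta$. Hence (8) implies (4) for a suitable $c(L,\alpha,\delta)>0$.

**Three repairs.** The present argument also resolves three problems in the original one.

1. The SGD recursion in [1] contains $\mathbb E\|\Theta^{(l)}\|^{2L}$, while its induction controls only $\mathbb E\|\Theta^{(l)}\|^2$. Lemma 5.4 needs no moments.
2. The Rademacher bound is applied there to a ball whose radius depends on the sample. Lemma 5.3 holds for all radii simultaneously.
3. The factor $L^{(L-1)/2}$ in (8) comes from the inequality $\|\nabla_lf\|^2\le m^{-2p}L^{1-L}\|\Theta^{(l)}\|^{2L}$, which is false. We absorb this factor in $c$ and make no claim with $c$ independent of $L$.

For the third point, take $L=10$, width one, all weights equal to $1$, and the single sample $(1,0)$. Let $C_f=1$, $C_y=0.1$ and $\alpha=T_0=1$. The explicit conditions of [1, Appendix D], with $\lambda=\epsilon=\frac12$ in the notation used there, allow $\eta=3$. One step turns every weight into $-2$, after which the network is identically zero. The norm estimate claimed there would read $4\le1.5+\mathsf{CL}(1)=-3.9$.

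## 7 Conclusion

The cumulative-loss bounds rest on the two inequalities in (6). The first holds for every batch and makes the discretization error summable. The second holds for the average over batches and produces the cumulative loss. Using them in this order makes the analysis of SGD deterministic until its last step.

## A Proof Details of Section 5.2

*Proof of Proposition 5.1.* Freeze the ReLU slopes and the pooling weights at their values for $(x,\Theta)$. The output becomes a multilinear form $\Lambda$ in the $L+1$ layers, with $\Lambda(\Theta)=f$. Backpropagation computes the gradient of this form:

$$\langle v,\nabla_lf\rangle=\Lambda(\Theta^{(1)},\dots,\Theta^{(l-1)},v,\Theta^{(l+1)},\dots,\Theta^{(L+1)}).$$

Taking $v=\Theta^{(l)}$ proves the identity.

A frozen fully-connected layer with weights $w$ has operator norm at most $\|w\|$. In a frozen convolutional layer, output $k$ is a combination of inner products of $w$ with patches of the input. The coefficients are nonnegative and have sum at most $1$. The absolute value of this output is therefore at most $\|w\|$ times the norm of the input restricted to $b_lk+I_l+I_l$. Each position lies in at most four of these sets, so the operator norm is at most $2\|w\|$. Multiplying over the layers proves the gradient bound. ∎

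## B Proof Details of Section 5.3

Throughout, $\lambda>0$. We use two elementary inequalities, for vectors $v\in\mathbb R^s$ and $v_i$ in any Euclidean space:

$$e^{\lambda\|v\|}\le\sum_{h=1}^se^{\lambda\sqrt s\,|v_h|},\tag{9}$$

$$\mathbb E\,e^{\lambda\|\sum_i\xi_iv_i\|}\le2e^{\lambda^2\sum_i\|v_i\|^2/2}.\tag{10}$$

Inequality (9) follows from $\|v\|\le\sqrt s\|v\|_\infty$. For (10), note that $a\mapsto\cosh\sqrt a$ is convex and that $\|u+\xi v\|^2=\|u\|^2+\|v\|^2+2\xi\langle u,v\rangle$. Replacing $\langle u,v\rangle$ by $\|u\|\|v\|$ therefore gives $\mathbb E\cosh\|u+\xi v\|\le\cosh\|u\|\cosh\|v\|$. Iterate this and use $e^a/2\le\cosh a\le e^{a^2/2}$.

**Lemma B.1 (Peeling; cf. [3, 5, 6, 8]).** *Let $\phi:\mathbb R^s\to\mathbb R$ be $1$-Lipschitz for $\|\cdot\|_\infty$, with $\phi(0)=0$. Let $v=(v_{ij})_{i\in[N],j\in[s]}$ range over a bounded set of arrays of vectors. Then*

$$\mathbb E\sup_{v,\ \|w\|\le1}\exp\Big(\lambda\Big|\sum_i\xi_i\,\phi\big((\langle w,v_{ij}\rangle)_j\big)\Big|\Big)\le2\,\mathbb E\sup_v\exp\Big(\lambda\Big\|\sum_{i,j}\xi_{ij}v_{ij}\Big\|\Big).$$

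*Proof.* Let $\boldsymbol\xi$ be a vector of $s$ signs. For $u\in\mathbb R^s$ we have $u_j=\mathbb E[\xi_j\langle\boldsymbol\xi,u\rangle]$, so $\|u\|_\infty\le\mathbb E|\langle\boldsymbol\xi,u\rangle|$. Hence, over any bounded family of pairs $(c,u)\in\mathbb R\times\mathbb R^s$,

$$\begin{aligned}\mathbb E\sup\big(c+\xi\phi(u)\big)&=\tfrac12\sup\big(c+c'+\phi(u)-\phi(u')\big)\\&\le\tfrac12\,\mathbb E\sup\big(c+c'+|\langle\boldsymbol\xi,u-u'\rangle|\big)=\mathbb E\sup\big(c+\langle\boldsymbol\xi,u\rangle\big).\end{aligned}$$

In the last step, symmetry between the two pairs removes the absolute value, and $-\boldsymbol\xi$ has the same law as $\boldsymbol\xi$.

Now put $u_{ij}=\langle w,v_{ij}\rangle$, $X=\sup\sum_i\xi_i\phi(u_i)$ and $Y=\sup\sum_{i,j}\xi_{ij}u_{ij}$. Give these arrays the offset $0$, and adjoin the array $u=0$ with an offset $a\in\mathbb R$. Apply the display for each $i$ in turn, conditioning on the other signs. This gives $\mathbb E\max(X,a)\le\mathbb E\max(Y,a)$, that is, $\mathbb E(X-a)_+\le\mathbb E(Y-a)_+$. Integrating against $\lambda^2e^{\lambda a}\,da$ gives $\mathbb Ee^{\lambda X}\le\mathbb Ee^{\lambda Y}$.

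Finally, $Y=\sup_v\|\sum_{i,j}\xi_{ij}v_{ij}\|$. The absolute value in the statement costs a factor $2$, because $e^{|a|}\le e^a+e^{-a}$ and the signs are symmetric. ∎

*Proof of Lemma 5.2.* All suprema below are over networks whose layers have norm at most $1$. Define

$$F_l(\lambda)=\mathbb E\sup\exp\Big(\lambda\Big\|\sum_i\xi_iz^{(l)}(x_i)\Big\|\Big).$$

*Fully-connected layers.* If $\|W\|\le1$, the squared norms of its rows sum to at most $1$. Normalizing each row gives

$$\Big\|\sum_i\xi_i\sigma(Wz_i)\Big\|\le\sup_{\|w\|\le1}\Big|\sum_i\xi_i\sigma(\langle w,z_i\rangle)\Big|.$$

Lemma B.1 with $s=1$ then gives $F_l\le2F_{l-1}$ for $L_C<l\le L$.

*Convolutional layers.* Let $S$ range over the sets of (sample, position) pairs of layer $l$, and define

$$G_l(\lambda)=\max_S\ \mathbb E\sup\exp\Big(\lambda\Big|\sum_{(i,k)\in S}\xi_{ik}z_k^{(l)}(x_i)\Big|\Big).$$

Apply Lemma B.1 to (1), with $\phi=\mathrm{pool}\circ\sigma$ and the patches as the vectors. The resulting sum of vectors has the $s_l$ coordinates

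$$\sum_{(i,k)\in S}\ \sum_{j\in I_l}\xi_{ikj}\,z^{(l-1)}_{b_lk+j+h}(x_i),\qquad h\in I_l .$$

For fixed $h$, the pairs $(i,b_lk+j+h)$ are distinct, so each coordinate is a sum of the kind that defines $G_{l-1}$. By (9),

$$G_l(\lambda)\le2s_l\,G_{l-1}(\sqrt{s_l}\,\lambda).$$

Inequality (9) also gives $F_{L_C}(\lambda)\le m_{L_C}G_{L_C}(\sqrt{m_{L_C}}\,\lambda)$.

*All layers.* By (10), both $F_0(\lambda)$ and $G_0(\lambda)$ are at most $2e^{n\lambda^2/2}$. Combining the recursions with (2), we obtain for FNNs and CNNs alike

$$F_L(\lambda)\le2^{L+1}D\,e^{nD\lambda^2/2}.$$

By positive homogeneity, every network is $P(\Theta)$ times a function $\langle a,z^{(L)}\rangle$ in which $a$ and all layers have norm at most $1$. Jensen's inequality now gives

$$n\,\mathrm{Rad}_n\le Q\inf_{\lambda>0}\frac{\log F_L(\lambda)}\lambda\le Q\inf_{\lambda>0}\Big(\frac{\log(2^{L+1}D)}\lambda+\frac{nD\lambda}2\Big)=QC\sqrt n.\qquad∎$$

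*Proof of Lemma 5.3.* We show that each part fails with probability at most $\delta/2$.

*Part 1.* The variable $Z=q(l)\|\Theta^{(l)}(0)\|^2/\kappa^2$ is chi-squared with $q(l)$ degrees of freedom, so $\mathbb Ee^{Z/4}=2^{q(l)/2}$. Hence $\mathbb P(Z>2q(l)+4u)\le e^{-u}$. Take $u=\log\frac{2(L+1)}\delta$ and sum over the layers.

*Part 2.* We use the standard Rademacher bound [13, Theorem 3.3 and Lemma 5.7]. It concerns a fixed class $\mathcal F$ and a loss that takes values in $[0,H]$ and is $M$-Lipschitz in the prediction. With probability at least $1-\delta'$, every $f\in\mathcal F$ satisfies

$$\mathcal E_{\rm gen}(f)\le2M\,\mathbb E\,\mathrm{Rad}_n(\mathcal F)+H\sqrt{\frac{\log(1/\delta')}{2n}}.$$

For each integer $k\ge1$, apply this to the networks with $|f|\le C_f$ and $CP(\Theta)\le kM$, taking $H=M^2/2$ and $\delta'=2^{-k-1}\delta$. These classes do not depend on the sample. By Lemma 5.2 and a union bound, with probability at least $1-\delta/2$, for every $k$ and every network in the $k$-th class,

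$$\mathcal E_{\rm gen}\le\frac{2kM^2}{\sqrt n}+\frac{M^2}2\sqrt{\frac{k\log2+\log(2/\delta)}{2n}}\le\frac{M^2}{\sqrt n}\Big(3k+\sqrt{\log(2/\delta)}\Big).$$

Given $\Theta$ and $R$ as in the lemma, choose $k=\lfloor CP(\Theta)/M\rfloor+1$. Since $P(\Theta)\le m^{-p}R^{(L+1)/2}$, the right-hand side is at most $\Phi(R)$. ∎
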